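\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\title{ProtoBandit Revisited: A Short Analysis\\ via a Single Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the guarantee of ProtoBandit, an algorithm of Roy Chaudhuri, Jawanpuria and Mishra that picks $k$ prototypes from a source set $\cS$ to represent a target set $\cT$. For fixed tolerances, it makes $O(k^3|\cS|)$ similarity comparisons up to a factor logarithmic in $k$, however large $\cT$ is. The existing analysis studies how a random sample of candidates intersects an optimal solution. We show that this is unnecessary. The best gain in the sample, followed one draw at a time, obeys the same recurrence as the greedy algorithm itself, and two applications of that recurrence give the approximation bound. We recover the original bounds over the whole original range of parameters. For error probability $\delta\le 1/9$, we also show that the approximation bound holds in plain expectation, with no exceptional event.
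\end{abstract}

\section{Introduction}

A few well-chosen examples often describe a dataset better than a list of statistics. Choosing them greedily is expensive when every candidate has to be compared with every point to be represented. ProtoBandit \citep{rjm} saves on both counts: it examines a random sample of candidates, and lets a multi-armed bandit (MAB) routine compare them on random target points. We first recall the problem and the guarantee, and then describe our proof.

\paragraph{Problem setup.}
An instance $(\cS,\cT,\mathbf q,d,k)$ consists of a source set $\cS$ of size $n$, a target set $\cT$ with a probability vector $\mathbf q$, a dissimilarity $d:\cT\times\cS\to[0,1]$, and an integer $1\le k\le n$. One evaluation of $d$ is one \emph{similarity comparison}. For $\cM\subseteq\cS$, put
\[
D_j(\cM)=\min_{a\in\cM}d(j,a),\qquad D_j(\emptyset)=1,\qquad
f(\cM)=\sum_{j\in\cT}q_j\bigl(1-D_j(\cM)\bigr).
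\]
Let $\cM^*$ maximize $f$ among sets of at most $k$ points.\footnote{\citet{rjm} define similarity as $C-d$ with $C\ge1$ and take $C=1$ for ProtoBandit. A larger $C$ adds $C-1$ to the value of every non-empty set, which preserves the approximation bound.} As $f$ is monotone, we take $|\cM^*|=k$. The case $\cT=\cS$ is $k$-medoids clustering.

\paragraph{The guarantee.}
Throughout, $\epsilon\in(0,1-1/e)$, $\nu>0$ and $\delta/k\in(0,0.05)$. We write $x^+=\max\{x,0\}$ and
\[
\alpha=1-\frac1e-\epsilon,\qquad \nu_0=\frac{\nu}{k\alpha},\qquad
\delta_0=\frac{\delta}{k},\qquad s=\Bigl\lceil\frac nk\log\frac1\epsilon\Bigr\rceil .
\]
The main result of \citet{rjm}, in its corrected arXiv version, has two parts. The output has value at least $\alpha f(\cM^*)-\nu$ ``in expectation with probability at least $1-\delta$''. The number of comparisons is $O\bigl(k^3n(\nu/\alpha)^{-2}\log\frac1\epsilon\log\frac k\delta\bigr)$. We make the quoted phrase precise as a bound on the expectation conditioned on an event of probability at least $1-\delta$.

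\paragraph{Our Contributions.}
We prove both parts, as Theorems~\ref{thm:correct} and~\ref{thm:cost}. The proof differs from the original in three ways.
\begin{enumerate}
\item The original bounds the gain of one iteration in four steps. It estimates the probability that the sample meets $\cM^*\setminus\cM$, linearizes this estimate by concavity, applies a symmetry argument on that event, and repeats the argument for an inexact arm. It then solves the greedy recurrence. We replace all four steps by a second use of that same recurrence (Lemma~\ref{lem:draw}).
\item The original cites the submodularity of $f$ and the analysis of the best-arm algorithm ABA. We check the one inequality needed about $f$ in a line. Our theorems hold for every best-arm routine, ABA included, and we prove in full that a knockout tournament is such a routine. With this choice, the only outside result used is Hoeffding's inequality.
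\item The original treats failures of the bandit by a union bound, which leaves open whether the samples stay uniform once success is assumed. We use an event on which they do. For $\delta\le1/9$, we show that no event is needed (Corollary~\ref{cor:plain}).
\end{enumerate}

\section{Related work}

\paragraph{Greedy search.}
Inequality~\eqref{eq:sub} and the recurrence of Lemma~\ref{lem:rec} are the classical analysis of \citet{nwf}. Sampling $s$ candidates per iteration is the Stochastic-Greedy algorithm of \citet{mbkvk}, whose proof \citet{rjm} adapt. \citet{bfs} prove the same guarantee and describe it as folklore. The proofs we know, including that of \citet{hfwk} for a more general objective, pass through the event that the sample meets a distinguished set of at most $k$ points. We have not seen the draw-by-draw argument of Lemma~\ref{lem:draw} elsewhere. Its device of summing excesses over a threshold is familiar from the prophet inequality of \citet{sc}.

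\paragraph{Bandits inside greedy search.}
\citet{stk} use best-arm identification to take noisy greedy steps. \citet{fqaa} run Stochastic-Greedy under bandit feedback, invoking the one-step lemma of \citet{mbkvk}. A near-best arm can be found with a number of pulls linear in the number of arms by Median Elimination \citep{emm}, and with a much better constant by ABA \citep{hks}. Lemma~\ref{lem:ko} is not new: it is the knockout tournament of \citet{fops}, with their proof written for numerical rewards. The marking step in Theorem~\ref{thm:correct} is ordinary rejection sampling.

\section{ProtoBandit: A Short Analysis}

We first isolate the recurrence. We then apply it to the draws within one iteration and, after supplying the bandit routine, to the iterations themselves.

\subsection{The Greedy Recurrence}

The gain of a point $a\in\cS$ over a set $\cM$ is
\begin{equation}\label{eq:gain}
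\Delta(a|\cM)=f(\cM\cup\{a\})-f(\cM)=\sum_{j\in\cT}q_j\bigl(D_j(\cM)-d(j,a)\bigr)^+ .
\end{equation}
It is non-negative, and it is zero for $a\in\cM$. A maximum is at most the sum of the positive parts, so
\begin{equation}\label{eq:sub}
f(\cM^*)-f(\cM)=\sum_{j\in\cT}q_j\max_{a\in\cM^*}\bigl(D_j(\cM)-d(j,a)\bigr)\le\sum_{a\in\cM^*}\Delta(a|\cM).
\end{equation}

\begin{lemma}\label{lem:rec}
Let $p\in[0,1]$ and $c\in\mathbb R$, and let $y_0,\dots,y_m\ge0$ satisfy $y_i-y_{i-1}\ge p(c-y_{i-1})$ for $1\le i\le m$. If $(1-p)^m\le\beta\le1$, then $y_m\ge(1-\beta)c$.
\end{lemma}

\begin{proof}
The claim is trivial for $c\le0$. For $c>0$, iterate $c-y_i\le(1-p)(c-y_{i-1})$ to get $c-y_m\le(1-p)^m(c-y_0)\le\beta c$.
\end{proof}

\subsection{Approximate Greedy Search, One Draw at a Time}

Put $L=f(\cM^*)-k\nu_0$, so that the value we must reach is $\alpha f(\cM^*)-\nu=\alpha L$.

\begin{lemma}\label{lem:draw}
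Fix $\cM\subset\cS$ with $|\cM|<k$, and let $b_1,\dots,b_s$ be independent and uniform on $\cS\setminus\cM$. Then
\[
\E\Bigl[\max_{i\le s}\bigl(\Delta(b_i|\cM)-\nu_0\bigr)^+\Bigr]\ge\frac{1-\epsilon}{k}\bigl(L-f(\cM)\bigr).
\]
\end{lemma}

\begin{proof}
Let $Y_0=0$ and $Y_i=\max\{Y_{i-1},\,\Delta(b_i|\cM)-\nu_0\}$, so that the left side is $\E[Y_s]$. With $z=\nu_0+Y_{i-1}\ge0$,
\begin{align*}
\E[Y_i-Y_{i-1}\mid b_1,\dots,b_{i-1}]
&=\frac1{|\cS\setminus\cM|}\sum_{a\in\cS}\bigl(\Delta(a|\cM)-z\bigr)^+ &&[\text{points of $\cM$ contribute $0$}]\\
&\ge\frac1n\sum_{a\in\cM^*}\bigl(\Delta(a|\cM)-z\bigr) &&[x^+\ge0\text{ and }x^+\ge x]\\
&\ge\frac kn\Bigl(\frac{L-f(\cM)}{k}-Y_{i-1}\Bigr) &&[\text{by \eqref{eq:sub}}].
\end{align*}
Take expectations and apply Lemma~\ref{lem:rec} to $y_i=\E[Y_i]$, with $p=k/n$ and $\beta=\epsilon$. This is allowed because $(1-k/n)^s\le e^{-ks/n}\le\epsilon$.
\end{proof}

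\subsection{Best-Arm Identification in Multi-Armed Bandits}

Consider a list of $s$ arms, each of which gives i.i.d.\ rewards in $[0,1]$ when pulled. A \emph{best-arm routine} makes $O(s\nu_0^{-2}\log(1/\delta_0))$ pulls and, with probability at least $1-\delta_0$, \emph{succeeds}: it returns an arm whose mean is within $\nu_0$ of the largest. When $\nu_0\ge1$, any arm may be returned without a pull.

\citet{rjm} choose ABA, which meets this specification with at most $18s\nu_0^{-2}\log(1/\delta_0)$ pulls for $\nu_0\in(0,1)$ and $\delta_0\le0.05$ \citep[Theorem~1]{hks}. That theorem is needed only if one wants ABA in particular, since the following routine serves equally well.

\begin{lemma}[after \citealp{fops}]\label{lem:ko}
Let $\nu_0<1$, and repeat entries until the list has length $2^h<2s$. In round $\ell=1,\dots,h$, pair up the survivors, pull each of them $m_\ell=\lceil4\ell^5\nu_0^{-2}\log(2/\delta_0)\rceil$ times, and keep from each pair one with the larger total in that round. Return the last survivor. This is a best-arm routine.
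\end{lemma}

\begin{proof}
The number of pulls is at most $4s\sum_{\ell}2^{-\ell}m_\ell=O(s\nu_0^{-2}\log(1/\delta_0))$.

Fix a survivor of largest mean at the start of round $\ell$. The largest surviving mean falls by more than $x_\ell=\nu_0/(2\ell^2)$ in this round only if that survivor loses to an opponent whose mean is lower by more than $x_\ell$. By \citet{hoeffding}, a sum of $N$ independent variables, each confined to an interval of length $1$, exceeds its mean by at least $u>0$ with probability at most $e^{-2u^2/N}$. Apply this to the difference of the two totals, with $N=2m_\ell$ and $u=m_\ell x_\ell$. Such a loss has probability at most $e^{-m_\ell x_\ell^2}\le(\delta_0/2)^\ell$. Finally, $\sum_\ell(\delta_0/2)^\ell\le\delta_0$ and $\sum_\ell x_\ell\le\nu_0$.
\end{proof}

\subsection{Prototype Selection by Stochastic Greedy Search and MAB}

Algorithm~\ref{alg:pb} states ProtoBandit with an arbitrary best-arm routine. By \eqref{eq:gain}, arm $a$ has mean $\Delta(a|\cM_{t-1})$ in iteration $t$. Gains are non-negative, so whenever the $t$-th call succeeds,
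\begin{equation}\label{eq:success}
f(\cM_t)-f(\cM_{t-1})\ge\max_{b\in\cR_t}\bigl(\Delta(b|\cM_{t-1})-\nu_0\bigr)^+ .
\end{equation}

\begin{algorithm}[ht]
\caption{ProtoBandit \citep{rjm}}\label{alg:pb}
\DontPrintSemicolon
\KwIn{An instance $(\cS,\cT,\mathbf q,d,k)$ and parameters $\epsilon,\nu,\delta$.}
\KwOut{A set $\cM_k$ of $k$ prototypes.}
$\cM_0=\emptyset$.\;
\For{$t=1,\dots,k$}{
Draw a list $\cR_t$ of $s$ independent uniform points of $\cS\setminus\cM_{t-1}$.\;
Call the best-arm routine on $\cR_t$ with parameters $\nu_0,\delta_0$, and let $a_t$ be its answer. A pull of arm $a$ draws a fresh $j\sim\mathbf q$ and returns $(D_j(\cM_{t-1})-d(j,a))^+$.\;
$\cM_t=\cM_{t-1}\cup\{a_t\}$.\;
}
\end{algorithm}

\begin{theorem}[Correctness]\label{thm:correct}
There is an event $G$ with $\Pr(G)\ge1-\delta$, on which all $k$ calls succeed, such that
\[
\E[f(\cM_k)\mid G]\ge(1-1/e-\epsilon)f(\cM^*)-\nu .
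\]
The event is defined from the run and from auxiliary coins that the algorithm never sees.
\end{theorem}

\begin{proof}
Let $\pi_t\ge1-\delta_0$ be the probability that call $t$ succeeds, given everything drawn before that call, including $\cR_t$. If the call succeeds, \emph{mark} it with probability $(1-\delta_0)/\pi_t$, using a fresh coin. Each call is then marked with probability exactly $1-\delta_0$, whatever preceded it. Let $G$ be the event that all calls are marked, so $\Pr(G)=(1-\delta_0)^k\ge1-\delta$.

The marks of calls $t,\dots,k$ are independent of everything drawn before call $t$, and the earlier marks are fixed before $\cR_t$ is drawn. Hence, given $G$ and $\cM_{t-1}$, the list $\cR_t$ still consists of independent uniform draws. By \eqref{eq:success} and Lemma~\ref{lem:draw}, the numbers $y_t=\E[f(\cM_t)\mid G]$ satisfy
\[
y_t-y_{t-1}\ge\frac{1-\epsilon}{k}(L-y_{t-1}).
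\]
Since $e^{-x}$ is $1$-Lipschitz for $x\ge0$, we have $\bigl(1-\frac{1-\epsilon}{k}\bigr)^k\le e^{-(1-\epsilon)}\le1/e+\epsilon$. Lemma~\ref{lem:rec} gives $y_k\ge\alpha L=\alpha f(\cM^*)-\nu$.
\end{proof}

It remains to count the comparisons.

\begin{theorem}[Number of similarity comparisons]\label{thm:cost}
On every run, the number of similarity comparisons made by Algorithm~\ref{alg:pb} is
\[
O\Bigl(k^3|\cS|\Bigl(\frac{\nu}{1-\epsilon-1/e}\Bigr)^{-2}\log\frac1\epsilon\,\log\frac k\delta\Bigr).
\]
\end{theorem}

\begin{proof}
There are $k$ calls, each makes $O(s\nu_0^{-2}\log(k/\delta))$ pulls, and a pull costs at most $k$ comparisons. Here $\nu_0^{-2}=k^2(\nu/\alpha)^{-2}$. Also $s\le3\frac nk\log\frac1\epsilon$, because $\frac nk\log\frac1\epsilon\ge\log\frac{e}{e-1}>\frac13$.
\end{proof}

\subsection{Further Considerations on the Error Probability}

The proof of the original result is complete. We add a strengthening that covers the range $\delta<0.05$, which \citet{rjm} prescribe in their pseudocode.

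\begin{corollary}\label{cor:plain}
If $\delta\le1/9$, then $\E[f(\cM_k)]\ge(1-1/e-\epsilon)f(\cM^*)-\nu$, without conditioning.
\end{corollary}

\begin{proof}
Given $\cM_{t-1}$ and $\cR_t$, inequality \eqref{eq:success} holds with probability at least $1-\delta_0$, and its left side is never negative. By Lemma~\ref{lem:draw}, the numbers $y_t=\E[f(\cM_t)]$ therefore satisfy the recurrence of Lemma~\ref{lem:rec} with $c=L$ and $p=(1-\delta_0)(1-\epsilon)/k$. The map $x\mapsto(1-x/k)^k$ is $1$-Lipschitz on $[0,1]$, and
\[
\Bigl(1-\frac1k\Bigr)^k\le e^{-1-1/(2k)}\le\frac1e\cdot\frac{2k}{2k+1}\le\frac1e-\frac1{9k}.
\]
Hence $(1-p)^k\le(1-1/k)^k+\epsilon+\delta/k\le1/e+\epsilon$, and Lemma~\ref{lem:rec} gives $y_k\ge\alpha L$.
\end{proof}

The expectation itself cannot be dropped. Let $k=1$, let one source point have dissimilarity $0$ to every target, and let all other dissimilarities be $1$. The sample misses that point with probability $(1-1/n)^s$, which tends to $\epsilon$ as $n$ grows, and the output then has value $0$. So for $\nu<\alpha$, $\delta<\epsilon$ and large $n$, the inequality $f(\cM_k)\ge\alpha f(\cM^*)-\nu$ fails with probability greater than $\delta$.

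\section{Conclusion and Future Work}

The approximation bound of ProtoBandit comes from one recurrence, run at rate $k/n$ over the draws and at rate $(1-\epsilon)/k$ over the iterations. Inequality \eqref{eq:sub} holds between its outer terms for every non-negative monotone submodular function. With exact gains and $\nu_0=0$, the same argument is therefore also a short proof of the Stochastic-Greedy guarantee.

We have not tried to improve the factor $k^3$. One power of $k$ comes from recomputing $D_j$ at every pull, and two come from the tolerance $\nu_0$. Sharing target samples among the arms and exploiting the low variance of small gains are natural ways to try to reduce it.

\end{document}
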